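# The efficiency limit of black-box involutive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Involutive proposals are the building blocks of lifted, multiple-try, tempered and population Monte Carlo methods. We determine how much such methods can gain per proposal when they use the proposals as black boxes, meaning that their validity rests only on the Metropolis–Hastings ratio. For any target, any countable family of moves and any limiting allocation of proposals to states and moves, we give a lower bound on the asymptotic variance of methods that use a negligible number of exact draws. Under ergodicity and support conditions, an estimator built on one reversible, locally adaptive chain attains it. Plain importance-weighted averages along that chain are within a factor of four of the bound if the moves are 1/2-lazy. For a single move, they are within a factor of two plus the importance sampling variance.

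Two explicit laws follow for a single symmetric move. With $n$ proposals, an exact black-box sampler, reversible or not, changes the energy by at most $(2L+o(1))\sqrt n$ in root mean square, where $L=0.6627\ldots$ is the Laplace limit constant. For every atomless prior and bounded likelihood with posterior-to-prior relative entropy $D\ge2$, the least asymptotic product of cost and relative variance in evidence estimation, over all prior-symmetric moves and exact black-box methods, is $(D+O(\log D))^2/L^2$. Lower bounds with weaker constants cover finitely many Gaussian step sizes and Hamiltonian moves.

## 1 Introduction

Much of Markov chain Monte Carlo (MCMC) is built from one operation: draw an auxiliary variable, apply an involution, and compute a ratio (Tierney, 1998; Andrieu et al., 2020). The Metropolis algorithm uses this operation in the simplest way. Other methods try several proposals at once (Liu et al., 2000), carry a direction variable, exchange states between temperatures (Syed et al., 2022), or evolve a population (Del Moral et al., 2006). Their attraction for automated inference is that they stay valid whichever involution is plugged in. It is natural to ask how much efficiency any method with this property can extract from one proposal.

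The known limitations are of three kinds: orderings, specific heat bounds, and statistical lower bounds. Orderings compare reversible kernels (Peskun, 1973). They show that simulated tempering is dominated by a Metropolis chain on a mixture (Madras & Piccioni, 1999), and that $K$ proposals improve a reversible chain by at most a factor of $K$ (Pozza & Zanella, 2024). The specific heat bound of Caracciolo et al. (1994) states that the energy autocorrelation time of a Metropolis chain is at least proportional to the energy variance. Arguments of both kinds use detailed balance of the algorithm, so they do not reach non-reversible schemes. Statistical lower bounds for normalizing constants allow arbitrary algorithms, but count exact draws from prescribed distributions (Kolmogorov, 2018; Guo et al., 2026). They do not charge for the proposals needed to produce those draws.

The starting point of this paper is AutoStep (Liu et al., 2025), which chooses the step size of an involutive proposal afresh at each state. Its authors prove that one iteration has mean energy jump at most $2/e$. They argue heuristically that their selector aims at this ceiling, note that energy mixing matters for tempering, and leave the analysis of asymptotic variance open. A bound on one iteration, however, allows $n$ proposals to move the energy by order $n$. It does not show that an elaborate scheme cannot be far more efficient than a well-tuned chain.

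In this work we find the limit for all methods that use their moves as black boxes.

- **The limit (Theorem 4.2).** A variational formula bounds the asymptotic variance per proposal in terms of where the proposals are made. Under ergodicity and support conditions, it is attained using a single locally adaptive chain.
- **Near-optimality of Metropolis (Theorem 4.3).** With 1/2-lazy moves, plain weighted averages along that chain lose at most a factor of four. With one move, they lose at most a factor of two and an additive term.
- **Energy diffuses (Theorem 4.5).** With one symmetric move, no exact black-box sampler moves the energy faster than order $\sqrt n$. The specific heat bound therefore survives lifting, tempering and interaction.
- **The cost of the evidence (Theorem 4.6, Proposition 4.7).** With one prior-symmetric move, the optimal cost is quadratic in the relative entropy. The leading constant is the same for every atomless prior and bounded likelihood.

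Theorem 4.9 extends the last two lower bounds to several step sizes and to Gaussian momentum. All proofs are in Appendix A.

The method is a Cramér–Rao argument in which the unknown parameter is the law of the auxiliary variable. Several ingredients come from earlier work. Efficiency bounds for a single observed reversible chain are due to Greenwood & Wefelmeyer (1999). Perturbing the dynamics to bound fluctuations is standard in stochastic thermodynamics (Dechant & Sasa, 2020). Tilts of the base measure appear in the exact-draw lower bounds of Guo et al. (2026) and Micaletto (2026). For one move and no reweighting, our limit equals the variance that Delmas & Jourdain (2009) obtain by optimal waste recycling in the Barker chain. The new point is that no other black-box algorithm does better. The unbiased estimator in Theorem 4.2 uses the random insertion device of Neal (2005).

## 2 Background

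Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$. Densities are taken with respect to $\lambda$, and we use one symbol for a distribution and its density. The target is $\pi=\gamma/\int\gamma\,d\lambda$, and $-\log\pi$ is the *energy*.

A *library* is a countable set $\Theta$ of moves. Move $\theta$ consists of a kernel $m_\theta(dz\mid x)$ to a standard Borel space $\mathcal Z$, a measurable involution $f_\theta$ of $\mathcal X\times\mathcal Z$, and a ratio $r_\theta\in(0,\infty)$ with $r_\theta\circ f_\theta=1/r_\theta$. Write $s=(x,z)$, $s'=(x',z')=f_\theta(s)$ and $\mu_\theta=\lambda\otimes m_\theta$. We require
$$
\int k(s')\,r_\theta(s)\,\mu_\theta(ds)=\int k(s)\,\mu_\theta(ds)\qquad\text{for all measurable }k\ge0. \tag{1}
$$
In the smooth Euclidean case, $r_\theta(s)=|\det\nabla f_\theta(s)|\,m_\theta(z'\mid x')/m_\theta(z\mid x)$. A move is *symmetric* if $r_\theta\equiv1$. Random walk proposals are symmetric for Lebesgue measure, and prior-reversible proposals are symmetric when $\lambda$ is the prior. For $0<p<1$, a move is *$p$-lazy* if $z$ contains an independent Bernoulli$(p)$ flag that $f_\theta$ preserves, and $f_\theta$ is the identity when the flag is on.

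A whole AutoStep iteration is one move. Include its random thresholds in $z$, and let $\theta(s)$ be the selected step size. The sets $E_\theta=\{s:\theta(s)=\theta(f_\theta(s))=\theta\}$ are disjoint, and $f_\theta$ preserves $E_\theta$. The map equal to $f_\theta$ on $E_\theta$ and to the identity elsewhere is therefore an involution satisfying (1), and AutoStep is its Metropolis chain. For random walk proposals this move is symmetric.

A *design* is a distribution $\nu$ on $\mathcal X\times\Theta$ with densities $h_\theta(x)$. Put $h=\sum_\theta h_\theta$. The *locally adaptive chain* $M_\nu$ repeats three steps:

1. **Select** $\theta$ with probability $h_\theta(x)/h(x)$.
2. **Propose** $s'=f_\theta(x,z)$ with $z\sim m_\theta(\cdot\mid x)$.
3. **Accept** $x'$ with probability $\min\{1,h_\theta(x')r_\theta(s)/h_\theta(x)\}$.

This chain is reversible for $h$. It is the tuning-parameter augmentation of Maire & Vandekerkhove (2022), Bou-Rabee et al. (2024) and Liu et al. (2025), applied to an umbrella distribution (Torrie & Valleau, 1977). Replacing $\min\{1,R\}$ by $R/(1+R)$ in Step 3 gives the Barker chain $B_\nu$.

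To estimate $\pi(u)$, one averages $u$ along $M_\nu$ with self-normalized weights $\gamma/h$. Suppose $\pi\ll h$ and
$$
F=(u-\pi(u))\,\pi/h\in L^2(h),\qquad\text{and set}\qquad \sigma^2_\nu(u)=\langle F,(I+M_\nu)(I-M_\nu)^{-1}F\rangle_h .
$$
Inverses are understood as spectral integrals, which may be infinite. If the chain is ergodic and $\sigma_\nu^2(u)<\infty$, this is the variance in the central limit theorem for the weighted average (Kipnis & Varadhan, 1986). Independent draws from $h$ would give $\|F\|_h^2$.

## 3 Black-box methods

A *method* performs a bounded number of operations and returns an output. It chooses each operation using its whole history and its own randomness. There are two kinds:

1. **Seed:** draw a point from the density proportional to a function of its choice.
2. **Call:** choose $\theta$ and a point $x$ obtained earlier, and receive $z\sim m_\theta(\cdot\mid x)$, and with it the new point $x'$.

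All other computation is free. The method may evaluate $\gamma$, $f_\theta$ and $r_\theta$ anywhere. It may also be tuned with complete knowledge of the target.

### 3.1 Tilts and exactness

We formalize black-box use by changing $\lambda$ and $m_\theta$ in a way that leaves every ratio unchanged.

**Definition 3.1.** A *tilt* is a uniformly bounded family $\psi=(\psi_\theta)$ of measurable functions such that $\psi_\theta\circ f_\theta=\psi_\theta$ and
$$
\varphi(x)=\int\psi_\theta(x,z)\,m_\theta(dz\mid x)
$$
does not depend on $\theta$, for $\lambda$-a.e. $x$. For $|\delta|\,\|\psi\|_\infty\le1/2$, the *tilted problem* has the same $\gamma$, $f_\theta$ and $r_\theta$, and
$$
\lambda^\delta=(1+\delta\varphi)\lambda,\qquad m_\theta^\delta=\frac{1+\delta\psi_\theta}{1+\delta\varphi}\,m_\theta .
$$

Since $\lambda^\delta\otimes m_\theta^\delta=(1+\delta\psi_\theta)\mu_\theta$, the tilted problem again satisfies (1). Its target is $\pi^\delta\propto\gamma\lambda^\delta$, so
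$$
\pi^\delta(u)=\pi(u)+\frac{\delta\operatorname{Cov}_\pi(u,\varphi)}{1+\delta\pi(\varphi)}. \tag{2}
$$
We write $\mathbb E_\delta$ when the unchanged method is run on the tilted problem, with seeds drawn relative to $\lambda^\delta$. Unsubscripted moments refer to $\delta=0$.

**Definition 3.2.** An estimator is *exact* if it is unbiased in every tilted problem. A sampler is *exact* if, in every tilted problem, it takes one seed $X\sim\pi^\delta$ and returns a point $X'\sim\pi^\delta$.

### 3.2 Scope

A method is exact whenever its proof of validity uses only (1), because the same proof applies to the tilted problem. Examples are stationary averages of Metropolis, multiple-try Metropolis with independent tries, and simulated or parallel tempering with reversible or non-reversible swaps. Lifted chains that accept a proposal only if it moves a statistic in the current direction are also exact. So are the unbiased evidence estimators of annealed importance sampling (Neal, 2001) and sequential Monte Carlo. For these methods our bounds concern the variance on the original problem, and the tilts serve only in the proof. For biased estimators we bound the largest error over nearby tilted problems.

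A scheme that uses more about $m_\theta$ than (1), for example by reflecting $z$ or integrating it out, need not be exact. It can often be packaged as a move, as AutoStep was in Section 2, and then counts as one call.

## 4 Theoretical Analysis

### 4.1 Asymptotic variance

For a design $\nu$ and $u\in L^1(\pi)$, define
$$
\mathcal I_\nu(\psi)=\sum_\theta\int h_\theta(x)\,(\psi_\theta(s)-\varphi(x))^2\,\mu_\theta(ds),\qquad
V_\nu(u)=\sup_{\text{tilts }\psi}\frac{\operatorname{Cov}_\pi(u,\varphi)^2}{\mathcal I_\nu(\psi)},
$$
with $0/0=0$. The only structure we ask of a method is that its calls have a limiting distribution.

**Assumption 4.1.** The estimator $T_n$ uses at most $o(n)$ seeds and $O(n)$ calls. There is a design $\nu$ such that $n^{-1}\sum_{\text{calls}}k(x,\theta)\to\nu(k)$ in probability for every bounded measurable $k$.

This holds for a stationary ergodic chain on an extended space, if it starts from finitely many operations and makes boundedly many calls per iteration. Here $n$ is the expected number of calls.

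**Theorem 4.2.** Let $u\in L^1(\pi)$, and let the library be arbitrary.

(a) Under Assumption 4.1, exact estimators of $\pi(u)$ satisfy $\liminf_n n\operatorname{Var}(T_n)\ge V_\nu(u)$. Arbitrary estimators satisfy
$$
\sup_\psi\ \lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\delta|\le c/\sqrt n} n\,\mathbb E_\delta\big(T_n-\pi^\delta(u)\big)^2\ \ge\ V_\nu(u).
$$

(b) Suppose $V_\nu(u)<\infty$, $M_\nu$ is ergodic, and $h$ and $\pi$ have the same null sets. There are exact estimators, using one seed from $\pi$ and $n$ steps of $M_\nu$, that satisfy Assumption 4.1 and
$$
\sqrt n\,(T_n-\pi(u))\Rightarrow\mathcal N(0,V_\nu(u)).
$$
If $h/\pi$ is bounded, then also $n\operatorname{Var}(T_n)\to V_\nu(u)$.

The estimator in (b) depends on quantities that are unknown in practice. Its purpose is to show that the bound is sharp. The next result shows that the ordinary weighted average loses little.

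**Theorem 4.3.** Suppose $\pi\ll h$ and $F\in L^2(h)$. Then $V_\nu(u)\le\sigma_\nu^2(u)$, and the following hold.

(a) If the library has one move, then
$$
V_\nu(u)=\sum_{k\ge1}\langle F,B_\nu^kF\rangle_h\ \ge\ \tfrac12\big(\sigma_\nu^2(u)-\|F\|_h^2\big).
$$

(b) If every move is $p$-lazy, then $V_\nu(u)\ge\frac p2\big(\sigma_\nu^2(u)+\|F\|_h^2\big)$.

With 1/2-lazy moves, any exact method satisfying Assumption 4.1 is thus at most four times as efficient as the locally adaptive chain with the same design. Larger gains must come from the design, that is, from the choice of which states to visit and which move to use at each.

Some condition is needed when there are several moves. If the two moves are the perfect matchings of an even cycle, every tilt is constant and $V_\nu=0$, while $M_\nu$ diffuses slowly. Deterministic moves of this kind drive the speed-ups of Diaconis et al. (2000).

### 4.2 Energy jump distance

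We next give bounds that hold for every design and every symmetric move, including AutoStep random walk. Let
$$
L=\max_{y>0}\frac{y}{\cosh y}=0.66274\ldots
$$

**Assumption 4.4.** The library consists of one symmetric move.

**Theorem 4.5.** Suppose Assumption 4.4 holds.

(a) Every exact sampler that makes $n>0$ calls on average satisfies
$$
\big\|\log\pi(X')-\log\pi(X)\big\|_2\le2L\sqrt{n+1}+\log(n+1)+4 .
$$

(b) Let $u,\log\pi\in L^2(\pi)$, with $u$ nonconstant, and suppose $S=|\operatorname{Cov}_\pi(u,\log\pi)|/\operatorname{sd}_\pi(u)>1$. For every design,
$$
\sqrt{V_\nu(u)/\operatorname{Var}_\pi(u)}\ \ge\ \big(S-\tfrac12\log S-3\big)/L .
$$

By Theorem 4.2, $V_\nu(u)/\operatorname{Var}_\pi(u)$ is a lower bound on the number of calls per effective sample. For $u=\log\pi$, we have $S^2=\operatorname{Var}_\pi(\log\pi)$. Part (b) then extends the specific heat bound of Caracciolo et al. (1994) from Metropolis chains to all methods covered by Theorem 4.2.

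### 4.3 Normalizing constants

Let $\pi_0\propto\gamma_0$ be a bounded reference density. The evidence is $Z=\int\gamma\,d\lambda/\int\gamma_0\,d\lambda$, and $Z^\delta$ denotes its tilted value. Suppose $\log\pi\in L^1(\pi)$, and put
$$
D=\pi(\log\pi)-\log\|\pi_0\|_\infty .
$$
When $\lambda$ is the reference distribution, $D=\mathrm{KL}(\pi\,\|\,\pi_0)$.

**Theorem 4.6.** Suppose Assumption 4.4 holds and $D>1$. Let $\hat Z_n$ use at most $n$ operations, with all seeds drawn from $\pi_0$, and let $\Gamma=(D-\log D-3)/L$. If $\hat Z_n$ is exact, then for every $n$,
$$
\sqrt n\,\operatorname{sd}(\hat Z_n)/Z\ \ge\ \Gamma .
$$
Moreover, there is one tilt such that every sequence $\hat Z_n$, exact or not, satisfies for all small $\varepsilon>0$
$$
\liminf_{n\to\infty}\ \sup_{|\delta|\le\varepsilon}\ \sqrt{n\,\mathbb E_\delta(\hat Z_n-Z^\delta)^2}\,\big/Z\ \ge\ \Gamma .
$$

No annealing path or limiting design is assumed. The second statement applies to biased procedures such as nested sampling run with a fixed budget of calls.

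**Proposition 4.7.** Let $\lambda$ be an atomless probability measure and $\pi_0\equiv1$. Let $\pi$ be bounded, with $D>1$. There are a symmetric move and exact estimators, using one seed from $\pi_0$ and $n$ calls, such that
$$
\limsup_{n\to\infty}\ \sqrt n\,\operatorname{sd}(\hat Z_n)/Z\ \le\ \big(D+\log(D+1)+18\big)/L .
$$

For large $D$, a small relative error $\varepsilon$ therefore costs about $2.277\,D^2/\varepsilon^2$ proposals with the best move and method. The corresponding requirement for importance sampling is about $e^D$ draws (Chatterjee & Diaconis, 2018). The order $D^2$ agrees with the error estimate for idealized nested sampling (Skilling, 2006). The optimal move is also idealized. It steps between likelihood shells whose prior masses have ratio about $11$.

### 4.4 Several step sizes and momentum

Call a move *soft* if, for every bounded $e$ on $\mathcal X$, there is a function $\chi=\chi\circ f_\theta$ with $\int\chi\,m_\theta(dz\mid x)=e(x)$ and $\|\chi\|_\infty\le3\|e\|_\infty$. A 1/2-lazy move is soft: take $\chi=2e(x)$ when the flag is on and $0$ otherwise. The random walk $x'\sim\mathcal N(x,\Sigma)$ is soft without laziness. Take
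$$
\chi=e(x)+e(x')-\mathbb E_\xi\, e\big(\tfrac{x+x'}2+\xi\big),\qquad\xi\sim\mathcal N(0,\tfrac34\Sigma),
$$
and note that the last two terms have the same mean given $x$.

**Assumption 4.8.** The library has $K<\infty$ moves, all of them soft if $K>1$. There are functions $\kappa_\theta\ge0$ and a constant $v$ such that
$$
|\log r_\theta(s)|\le\kappa_\theta(s)+\kappa_\theta(s'),\qquad \sup_{x,\theta}\int\kappa_\theta^2\,m_\theta(dz\mid x)\le v .
$$

Symmetric moves have $v=0$. For a volume-preserving involution with momentum $z\sim\mathcal N(0,M)$ in $\mathbb R^d$, take $\kappa=|z^\top M^{-1}z-d|/2$, so that $v=d/2$. This includes Langevin proposals, Hamiltonian proposals of any length, and their AutoStep versions.

**Theorem 4.9.** Replace Assumption 4.4 by Assumption 4.8, and let $b=\sqrt v+\log(2K)+2$. Then Theorem 4.5(a) holds with right side $8b\sqrt n+4b$, Theorem 4.5(b) with right side $S/(4b)-1$, and Theorem 4.6 with $\Gamma=D/(4b)-1$.

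Choosing adaptively among $K\ge2$ Gaussian step sizes thus lowers these cost bounds by a factor of only $O(\log^2K)$. The dependence on $v$ cannot be removed. On a standard Gaussian target, the energy has standard deviation $\sqrt{d/2}$, and one exact Hamiltonian move can produce an independent draw.

## 5 Examples

### 5.1 Parallel tempering

Consider an ergodic, stationary parallel tempering chain with distributions $\pi_1,\dots,\pi_N=\pi$ and one call per replica per iteration. Let $s^2$ be the asymptotic variance per iteration of $u\in L^2(\pi)$ on the target replica.

If replica $j$ has its own 1/2-lazy move, then $h_j=\pi_j/N$. The chain $M_\nu$ is simulated tempering with ideal weights and a Gibbs update of the temperature, and
$$
Ns^2\ge\sigma_\nu^2(u)/4 .
$$
If the replicas share one move, lazy or not, then $\pi/h\le N$ gives $Ns^2\ge\frac12\big(\sigma_\nu^2(u)-N\operatorname{Var}_\pi(u)\big)$. Both bounds apply to non-reversible swaps.

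Analyses of tempering often assume that local exploration returns an independent energy (Syed et al., 2022). By Theorem 4.5(a), an exact sampler built on one symmetric move needs at least $(1-o(1))\operatorname{Var}_\pi(\log\pi)/(2L^2)$ calls to do so, as this variance grows.

### 5.2 Neal's funnel

Let $X_1\sim\mathcal N(0,9)$ and, given $X_1$, let $X_2,\dots,X_d$ be independent $\mathcal N(0,e^{2X_1/\tau})$. Up to a constant, the energy is
$$
X_1^2/18+(d-1)X_1/\tau+\tfrac12\chi^2_{d-1},
$$
where the last term is independent of $X_1$. For $u=X_1$ this gives $S=3(d-1)/\tau$.

For fixed $\tau$, every exact method satisfying Assumption 4.1 with one Lebesgue-symmetric move needs $\Omega(d^2)$ calls per effective sample of $X_1$. The benchmark of Liu et al. (2025) has $d=100$ and $\tau=6$, where Theorem 4.5(b) gives more than $4500$ calls. With one Hamiltonian move and a position-independent mass matrix, Theorem 4.9 gives $\Omega(d)$ momentum draws, however long the trajectories are. A non-centred parametrization escapes both bounds because it changes the base measure.

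## 6 Conclusion

We identified the least asymptotic variance that black-box use of involutive moves can achieve with a given design. For one move or for lazy moves, a reversible locally adaptive Metropolis chain with importance weights is close to this limit. For one symmetric move, the limit forces the energy to diffuse and fixes the optimal cost of evidence estimation to leading order.

These results count proposals and take the design as given. Populations remain useful for learning a good design and for parallel computation. We have not shown that the AutoStep selector attains the lower bounds, and finding near-optimal designs automatically remains open.

## A Proofs

By (1) and induction, every point obtained from a seed or a call has a law absolutely continuous with respect to $\lambda$. We may therefore ignore $\lambda$-null sets.

**Lemma A.1.** Fix a tilt and a method with at most $N$ operations. Write $q$ for the normalized density of a seed, and set
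$$
W=\sum_{\text{calls}}\big(\psi_\theta(s)-\varphi(x)\big)+\sum_{\text{seeds}}\big(\varphi(x)-q(\varphi)\big),\qquad
A=\sum_{\text{calls}}\operatorname{Var}(\psi_\theta\mid x)+\sum_{\text{seeds}}\operatorname{Var}_q(\varphi).
$$
In the order performed, the terms of $W$ are martingale differences, and $\mathbb EW^2=\mathbb EA$. Every integrable output $T$ satisfies
$$
\partial_\delta\mathbb E_\delta T\big|_{\delta=0}=\mathbb E[TW]. \tag{3}
$$
In particular, this derivative has square at most $\operatorname{Var}(T)\,\mathbb EA$. Further, there is $C=C(\|\psi\|_\infty)$ such that the likelihood ratio $\Lambda_\delta$ of the history satisfies $\mathbb E\Lambda_\delta^2\le(1+C\delta^2)^N$. For continuously differentiable $\tau$ and small $\varepsilon$,
$$
\sup_{|\delta|\le\varepsilon}\mathbb E_\delta(T-\tau(\delta))^2\ \ge\ \frac{\inf_{|\delta|\le\varepsilon}\tau'(\delta)^2}{10\varepsilon^{-2}+(1+C\varepsilon)\sup_{|\delta|\le\varepsilon}\mathbb E_\delta A}. \tag{4}
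$$

*Proof.* The decision rules and internal randomness do not depend on $\delta$. Hence $\Lambda_\delta$ is a product of at most $N$ factors $(1+\delta U)/(1+\delta\bar U)$. Here $(U,\bar U)=(\psi_\theta(s),\varphi(x))$ for a call and $(\varphi(x),q(\varphi))$ for a seed. In both cases $\bar U$ is the untilted conditional mean of $U$ given the past.

The product and its derivative are bounded, and the derivative at zero is $W$. This proves (3). Each factor has conditional second moment at most $1+C\delta^2$, which bounds $\mathbb E\Lambda_\delta^2$.

At a general $\delta$, one operation has score $(U-\bar U)/\{(1+\delta U)(1+\delta\bar U)\}$. Under the tilted law this has conditional mean zero, and conditional variance at most $1+C|\delta|$ times the corresponding term of $A$. The Fisher information thus satisfies $J(\delta)\le(1+C|\delta|)\mathbb E_\delta A$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk under a smooth prior $\omega$ that vanishes at its endpoints from below by
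$$
\Big(\int\tau'\omega\Big)^2\Big/\Big(\int\omega'^2/\omega+\int J\omega\Big).
$$
The squared-cosine prior on $[-\varepsilon,\varepsilon]$ has $\int\omega'^2/\omega<10\varepsilon^{-2}$, which gives (4). ∎

**Proof of Theorem 4.2.** (a) Fix a tilt. By Assumption 4.1, $A/n$ is bounded and converges in probability to $\mathcal I_\nu(\psi)$, hence also in $L^2$. For an exact estimator, (2) and (3) give
$$
\operatorname{Cov}_\pi(u,\varphi)^2\le n\operatorname{Var}(T_n)\,\big(\mathcal I_\nu(\psi)+o(1)\big).
$$
For the second claim, $\mathbb E\Lambda_\delta^2$ is bounded uniformly in $n$ and $|\delta|\le c/\sqrt n$. By Cauchy–Schwarz, $\mathbb E_\delta A/n\to\mathcal I_\nu(\psi)$ uniformly over these $\delta$. By (4), the lower limit of the scaled risk is at least $\operatorname{Cov}_\pi(u,\varphi)^2/(10c^{-2}+\mathcal I_\nu(\psi))$. Let $c\to\infty$, and in both claims take the supremum over tilts.

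(b) Let $P$ be the distribution of $(\theta,s)$ given by $h_\theta\mu_\theta$. The functions $\psi-\varphi$, as $\psi$ ranges over tilts, form a linear subspace of $L^2(P)$. On it, the map $\psi-\varphi\mapsto\operatorname{Cov}_\pi(u,\varphi)$ is a well-defined linear functional with squared norm $V_\nu(u)$. Its Riesz representer $Y$ lies in the closure of the subspace. Therefore
$$
\mathbb E_P[Y\mid x,\theta]=0,\qquad\mathbb E_PY^2=V_\nu(u),\qquad\mathbb E_P[Y\psi]=\operatorname{Cov}_\pi(u,\varphi)\quad\text{for every tilt}. \tag{5}
$$

Draw $i$ uniformly from $\{1,\dots,n\}$, and take a seed $x_i$ from $\pi$. Run $M_\nu$ from $x_i$ to obtain $(\theta_k,s_k)$ for $k=i,\dots,n$. Independently, run $i-1$ steps from $x_i$. For this second run, record the move and the augmented state *after* each accept/reject decision, and label the records $k=i-1,\dots,1$.

In stationarity, the augmented states before and after a decision are exchangeable given the move, by (1). This remains true in every tilted problem. The records thus have the law of a stationary path conditioned on $x_i$. Define
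$$
\bar Y=\frac1n\sum_kY(\theta_k,s_k),\qquad\bar w=\frac1n\sum_k\frac{\pi(x_k)}{h(x_k)},\qquad T_n=\pi(u)+\bar Y/\bar w .
$$
Averaging over $i$ shows that, in the tilted problem, the law of the records has density $\bar w\,(1+\delta h(\varphi))/(1+\delta\pi(\varphi))$ with respect to the stationary path law. Under the latter, each record has law $(1+\delta\psi)P/(1+\delta h(\varphi))$, and $\bar w>0$ almost surely. By (5) and (2),
$$
\mathbb E_\delta T_n=\pi(u)+\frac{\delta\,\mathbb E_P[Y\psi]}{1+\delta\pi(\varphi)}=\pi^\delta(u),
$$
so $T_n$ is exact.

Now take $\delta=0$. Under the stationary law, the variables $Y(\theta_k,s_k)$ are stationary ergodic martingale differences. Hence $n\mathbb E_{\rm stat}\bar Y^2=V_\nu(u)$ and $\sqrt n\,\bar Y\Rightarrow\mathcal N(0,V_\nu(u))$ (Billingsley, 1961). Also $\bar w\to1$ in $L^1$, so the actual and stationary path laws are within $o(1)$ in total variation. This gives the limit law of $T_n$. It also gives Assumption 4.1, by the ergodic theorem applied to $(x_k,\theta_k)$ and $(x_{k+1},\theta_k)$, both of which have stationary law $\nu$.

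Finally, $n\operatorname{Var}(T_n)=\mathbb E_{\rm stat}[n\bar Y^2/\bar w]$. The variables $n\bar Y^2$ converge in law and their means equal the mean of the limit, so they are uniformly integrable. If $h/\pi$ is bounded, then so is $1/\bar w$, and $n\operatorname{Var}(T_n)\to V_\nu(u)$. ∎

**Lemma A.2.** For a design $\nu$, let
$$
a=\frac{h_\theta(x')r_\theta(s)}{h_\theta(x)+h_\theta(x')r_\theta(s)},\qquad \Pi k(\theta,s)=(1-a)\,k(\theta,s)+a\,k(\theta,s'),
$$
with $a=1/2$ if the denominator vanishes. Then $\Pi$ is the orthogonal projection of $L^2(P)$ onto the subspace $\mathcal H$ of functions invariant under $s\mapsto s'$. For bounded $g$ on $\mathcal X$, we have $B_\nu g=\mathbb E_P[\Pi g\mid x]$ and
$$
\|g-\Pi g\|_P^2=\mathbb E_P\big[a(1-a)(g(x')-g(x))^2\big]=\langle g,(I-B_\nu)g\rangle_h\le\langle g,(I-M_\nu)g\rangle_h. \tag{6}
$$

*Proof.* Since $a(s')=1-a(s)$, the function $\Pi k$ is invariant, and $\Pi$ fixes invariant functions. By (1), the measure $a\,h_\theta\mu_\theta$ is $f_\theta$-invariant, so $\Pi$ is self-adjoint. The formula for $B_\nu$ is its definition.

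For the first equality in (6), apply $\Pi$ to $(g-\Pi g)^2=a^2(g(x')-g(x))^2$, which preserves its mean. The second equality is $\|g-\Pi g\|^2=\langle g,g-\Pi g\rangle$. The inequality follows from $R/(1+R)\le\min\{1,R\}$. ∎

**Proof of Theorem 4.3.** For a self-adjoint contraction $Q$, the spectral theorem gives
$$
\sup_g\frac{\langle k,g\rangle^2}{\langle g,(I-Q)g\rangle}=\langle k,(I-Q)^{-1}k\rangle, \tag{7}
$$
and $g$ may be restricted to any dense subspace. Note also that $\operatorname{Cov}_\pi(u,\varphi)=\langle F,\varphi\rangle_h$.

For the upper bound, let $T$ be the average of $F$ over $n$ steps of $M_\nu$ seeded from $h$. By (3),
$$
\langle F,\varphi\rangle_h^2\le\operatorname{Var}(T)\big(\operatorname{Var}_h(\varphi)+n\mathcal I_\nu(\psi)\big).
$$
Since $n\operatorname{Var}(T)\to\sigma_\nu^2(u)$, we obtain $V_\nu(u)\le\sigma_\nu^2(u)$.

(a) Let $G:L^2(h)\to\mathcal H$ be the restriction of $\Pi$. Then $G^*\psi=\mathbb E_P[\psi\mid x]$ and $G^*G=B_\nu$. With one move, every bounded invariant function is a tilt, and these are dense in $\mathcal H$. Moreover,
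$$
\mathcal I_\nu(\psi)=\langle\psi,(I-GG^*)\psi\rangle_P,\qquad\langle F,\varphi\rangle_h=\langle GF,\psi\rangle_P .
$$
Since $0\le GG^*\le I$, (7) yields
$$
V_\nu(u)=\sum_{k\ge0}\langle GF,(GG^*)^kGF\rangle_P=\sum_{k\ge1}\langle F,B_\nu^kF\rangle_h=\langle F,(I-B_\nu)^{-1}F\rangle_h-\|F\|_h^2 .
$$
By (6) and (7),
$$
\langle F,(I-B_\nu)^{-1}F\rangle_h\ge\langle F,(I-M_\nu)^{-1}F\rangle_h=\tfrac12\big(\sigma_\nu^2(u)+\|F\|_h^2\big).
$$

(b) Let $\varphi$ be any bounded function. Let $e_\theta(x)$ be the mean of $\Pi\varphi-\varphi$ given $x$, $\theta$ and that the flag is off. Define
$$
\psi_\theta=\begin{cases}\Pi\varphi,&\text{flag off},\\ \varphi-\frac{1-p}p\,e_\theta,&\text{flag on}.\end{cases}
$$
This is a tilt with conditional mean $\varphi$. When the flag is on, $\Pi\varphi=\varphi$. Jensen's inequality and (6) therefore give
$$
\mathcal I_\nu(\psi)\le\Big(1+\frac{1-p}p\Big)\|\varphi-\Pi\varphi\|_P^2\le\frac1p\langle\varphi,(I-M_\nu)\varphi\rangle_h .
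$$
By (7), $V_\nu(u)\ge p\langle F,(I-M_\nu)^{-1}F\rangle_h$, which is the claim. ∎

From now on, $[t]$ denotes $t$ clipped to an interval $[t_0,t_1]$, with $[-\infty]=t_0$. For $Y\ge0$, we use the bounds
$$
\|\log^+Y\|_2\le\log c+\sqrt2\quad\text{if }\mathbb EY\le c,\ c\ge1;\qquad
\log^+Y\le\frac Ye,\qquad(\log^+Y)^2\le\frac{4Y}{e^2}. \tag{8}
$$
The first follows from $\mathbb P(\log(Y/c)>t)\le e^{-t}$, and the others from calculus.

**Lemma A.3.** Under Assumption 4.4, let $h$ be any design, let $0<w<1$, and put $\rho=(1-w)h+w\pi$. There is a tilt with values in $[t_0,t_1]$ such that
$$
\mathcal I_h(\psi)\le\frac{L^2}{1-w},\qquad[\log\rho(x)]-\frac1e\le\psi(s)\le\big[\log(\rho(x)+\rho(x'))\big], \tag{9}
$$
$$
\operatorname{sd}_\pi\big(\varphi-[\log\pi]\big)\le\tfrac12\log(1/w)+2. \tag{10}
$$

*Proof.* Let $g=[\log\rho]$ and $\psi=\Pi g$, where $\Pi$ belongs to the design $\rho$. Put $\ell=\log(\rho(x')/\rho(x))$. Then $a=e^\ell/(1+e^\ell)$ and $|g(x')-g(x)|\le|\ell|$. It follows that
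$$
a(1-a)(g(x')-g(x))^2\le\Big(\frac{\ell/2}{\cosh(\ell/2)}\Big)^2\le L^2 .
$$
If $\rho(x)\rho(x')=0$, the left side is zero. Since $h\le\rho/(1-w)$ and $\operatorname{Var}(\psi\mid x)\le\mathbb E[(\psi-g(x))^2\mid x]$, (6) gives the bound on $\mathcal I_h$.

The upper bound on $\psi$ holds because $\psi$ is an average of $g(x)$ and $g(x')$. If $\psi<g(x)$, then $-\infty<\ell<0$, and $g(x)-\psi\le|\ell|e^{-|\ell|}\le1/e$.

For (10), draw $s$ from $\pi\otimes m$ and let $\xi=\psi(s)-[\log\pi(x)]$. By (9),
$$
-\log(1/w)-1/e\le\xi\le\log^+Y,\qquad Y=\frac{\rho(x)+\rho(x')}{\pi(x)},
$$
and $\mathbb EY\le2$ by (1). The variable $\min\{\xi,\log2\}$ lies in an interval of length $\log(1/w)+1/e+\log2$, so its standard deviation is at most half of that. By (8), $\|(\xi-\log2)_+\|_2\le\sqrt2$. Hence $\operatorname{sd}(\xi)\le\frac12\log(1/w)+2$, and conditioning on $x$ gives (10). ∎

**Proof of Theorem 4.5.** (a) Let $nh$ be the density of the expected number of calls. Take the tilt of Lemma A.3 with $w=1/(n+1)$. Let $W_c$ be the part of $W$ due to calls. Then $\mathbb E[W_c\mid X]=0$ and $\mathbb EW_c^2=n\mathcal I_h(\psi)\le(n+1)L^2$.

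Apply (3) to $T=\varphi(X')$. By exactness and (2),
$$
\operatorname{Var}_\pi(\varphi)=\operatorname{Cov}\big(\varphi(X'),\varphi(X)\big)+\mathbb E[\varphi(X')W_c].
$$
Both $X$ and $X'$ have law $\pi$, so this rearranges to
$$
\tfrac12\mathbb E\big(\varphi(X')-\varphi(X)\big)^2=\mathbb E\big[(\varphi(X')-\varphi(X))W_c\big].
$$
Cauchy–Schwarz gives $\|\varphi(X')-\varphi(X)\|_2\le2L\sqrt{n+1}$. By (10), replacing $\varphi$ with $[\log\pi]$ adds at most $\log(n+1)+4$. Let $t_0\to-\infty$ and $t_1\to\infty$, and apply Fatou's lemma.

(b) Take $w=1/S$ in Lemma A.3. By (9) and (10),
$$
\sqrt{V_\nu(u)}\ge\frac{\sqrt{1-1/S}}L\Big(\big|\operatorname{Cov}_\pi(u,[\log\pi])\big|-\operatorname{sd}_\pi(u)\big(\tfrac12\log S+2\big)\Big).
$$
Remove the clipping by dominated convergence. The claim follows from $\sqrt{1-1/S}\,y\ge y-1$, which holds for all $y\le S$. ∎

**Proof of Theorem 4.6.** Take $w=1/D$ and $t_0=1+\log\|\pi_0\|_\infty$. For any design $h$, the tilt of Lemma A.3 satisfies
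$$
\pi(\varphi)\ge\pi\big(\min\{\log\pi-\log D,\,t_1\}\big)-1/e\ge\pi(\log\pi)-\log D-\tfrac12,
$$
once $t_1$ is large enough. The choice of $t_1$ does not depend on $h$.

Next, $0\le\psi-t_0\le\log^+Y$ with $Y=e^{-t_0}(\rho(x)+\rho(x'))$. Under $\pi_0\otimes m$, (1) gives $\mathbb EY\le2/e$. By (8), $\pi_0(\varphi)\le t_0+2/e^2$ and $\operatorname{Var}_{\pi_0}(\varphi)\le8/e^3<L^2$. Thus
$$
\pi(\varphi)-\pi_0(\varphi)\ge D-\log D-2,\qquad\operatorname{Var}_{\pi_0}(\varphi)\le L^2. \tag{11}
$$

We now remove the dependence on $h$. Let $\mathcal K$ be the set of invariant $\psi\in L^\infty(\mu)$ that take values in $[t_0,t_1]$ and satisfy (11). The maps $\psi\mapsto\operatorname{Var}_{\pi_0}(\varphi)$ and $\psi\mapsto\mathcal I_h(\psi)$ are suprema of weak-* continuous affine functionals. They are therefore convex and weak-* lower semicontinuous. Invariance is a weak-* closed condition because $f$ preserves $\mu$. Hence $\mathcal K$ is convex and weak-* compact.

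The map $h\mapsto\mathcal I_h(\psi)$ is linear and continuous on $L^1(\lambda)$. The minimax theorem (Sion, 1958) gives
$$
\min_{\psi\in\mathcal K}\sup_h\mathcal I_h(\psi)=\sup_h\min_{\psi\in\mathcal K}\mathcal I_h(\psi)\le\frac{L^2}{1-1/D}.
$$
A minimizer satisfies $\operatorname{Var}(\psi\mid x)\le L^2/(1-1/D)$ for $\lambda$-a.e. $x$. For this tilt, every method in the theorem has $A\le nL^2/(1-1/D)$.

Finally, $Z^\delta=Z(1+\delta\pi(\varphi))/(1+\delta\pi_0(\varphi))$ has derivative $Z(\pi(\varphi)-\pi_0(\varphi))$ at zero, and $\sqrt{1-1/D}\,(D-\log D-2)\ge L\Gamma$. The first claim follows from (3). For the second, apply (4) on $[-\varepsilon',\varepsilon']$ with $\varepsilon'\le\varepsilon$, let $n\to\infty$, and then let $\varepsilon'\to0$. ∎

**Proof of Proposition 4.7.** Let $\Delta/2=1.19967\ldots$ maximize $y/\cosh y$. Put
$$
\beta=e^{-\Delta},\qquad p_+=\frac\beta{1+\beta},\qquad p_-=\frac1{1+\beta},\qquad\text{so that}\quad p_+p_-=\frac{L^2}{\Delta^2}.
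$$
Because $\lambda$ is atomless, $\mathcal X$ can be partitioned, up to a null set, into $A_0,A_1,\dots$ with $\lambda(A_j)=(1-\beta)\beta^j$ and $\sup_{A_j}\pi\le\inf_{A_{j+1}}\pi$. For $x\in A_j$, let
$$
m(\cdot\mid x)=p_+\lambda(\cdot\mid A_{j+1})+p_-\lambda(\cdot\mid A_{\max\{j-1,0\}}),\qquad f(x,z)=(z,x).
$$
This move is symmetric, since $\lambda(A_j)p_+=\lambda(A_{j+1})p_-$.

Let $G_j=\sum_{i\ge j}\pi(A_i)$ and $N=\sum_{j\ge0}G_j$. The ordering of the sets gives $\beta^j\le G_j\le\|\pi\|_\infty\beta^j$. Take $h$ constant on each $A_j$, with mass $\nu_j=G_j/N$. Then $h$ is bounded above and away from zero.

The stationary flow $c_j$ of the Barker chain from $A_j$ to $A_{j+1}$ satisfies
$$
\frac1{c_j}=\frac1{\nu_jp_+}+\frac1{\nu_{j+1}p_-}\le\frac1{p_+p_-\nu_{j+1}} .
$$
For bounded $g$, let $g_j$ and $v_j$ be its mean and variance under $\lambda(\cdot\mid A_j)$. Then
$$
\begin{aligned}
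\langle g,(I-B_\nu)g\rangle_h&=\sum_{j\ge0}c_j\big\{(g_{j+1}-g_j)^2+v_j+v_{j+1}\big\}+\tfrac12\nu_0p_-v_0\\
&\ge p_+p_-\Big\{\sum_{j\ge1}\nu_j(g_j-g_{j-1})^2+\sum_{j\ge0}\nu_jv_j\Big\}.
\end{aligned} \tag{12}
$$
This vanishes only for constant $g$, so $M_\nu$ is ergodic by (6).

Apply Theorem 4.2(b) with target $\pi_0$ and integrand $\pi=\gamma/Z$, for which $F=(\pi-1)/h$. It gives exact estimators with $n\operatorname{Var}(\hat Z_n/Z)\to V$, provided that the corresponding limit $V$ is finite. By Theorem 4.3(a), $V\le\langle F,(I-B_\nu)^{-1}F\rangle_h$.

Summation by parts gives
$$
\langle F,g\rangle_h=\sum_{j\ge1}(G_j-\beta^j)(g_j-g_{j-1})+\sum_{j\ge0}\int_{A_j}\pi\,(g-g_j)\,d\lambda .
$$
We have $\lambda(A_j)\sup_{A_j}\pi\le\pi(A_{j+1})/\beta\le G_j/\beta$. By Cauchy–Schwarz, the $j$th integral is at most $\sqrt{\pi(A_j)G_jv_j/\beta}$ in absolute value. A second application of Cauchy–Schwarz, with (12) and (7), yields
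$$
V\le\frac1{p_+p_-}\Big(\sum_{j\ge1}\frac{G_j^2}{\nu_j}+\sum_{j\ge0}\frac{\pi(A_j)G_j}{\beta\nu_j}\Big)\le\frac{\Delta^2}{L^2}\Big(N^2+\frac N\beta\Big).
$$

It remains to bound $N=1+\pi(J)$, where $J=j$ on $A_j$. For $0<t<1$,
$$
\lambda(e^{t\Delta J})=\frac{1-\beta}{1-\beta^{1-t}}\le\frac1{1-t}.
$$
The entropy inequality $\pi(k)\le D+\log\lambda(e^k)$ gives $t\Delta\pi(J)\le D-\log(1-t)$. With $t=D/(D+1)$, we get $\Delta\pi(J)\le D+\log(D+1)+2$. Therefore
$$
L\sqrt V\le\Delta N+\frac\Delta{2\beta}\le D+\log(D+1)+2+\Delta+\frac{\Delta e^\Delta}2<D+\log(D+1)+18 .\qquad∎
$$

**Proof of Theorem 4.9.** Define $R_\theta k(x)=\int k(x')r_\theta(s)\,m_\theta(dz\mid x)$ and $R=K^{-1}\sum_\theta R_\theta$. By (1), these operators preserve $\lambda$-integrals. Hence
$$
\rho=\sum_{j\ge0}2^{-j-1}R^j\pi
$$
is a probability density, with $\rho\ge\pi/2$ and $R_\theta\rho\le KR\rho\le2K\rho$.

Let $g=[\log\rho]$ and $Y=\rho(x')r_\theta(s)/\rho(x)$, so that $\mathbb E[Y\mid x]\le2K$. If $\rho(x)=0$, then $\rho(x')=0$ almost surely, and we set $Y=0$. Assumption 4.8 gives
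$$
g(x')-g(x)\le\log^+Y+\kappa_\theta(s)+\kappa_\theta(s').
$$
The function
$$
\psi_\theta^0=\max\{g(x)-\kappa_\theta(s),\ g(x')-\kappa_\theta(s'),\ t_0\}
$$
is bounded and invariant, and $|\psi_\theta^0-g(x)|\le\kappa_\theta(s)+\log^+Y$. By (8), the conditional $L^2$ norm of $\psi_\theta^0-g(x)$ given $x$ is at most $b$.

If $K=1$, take $\psi=\psi^0$. If $K>1$, apply softness to $e_\theta=g-\mathbb E[\psi_\theta^0\mid x]$, which is bounded by $b$, and take $\psi_\theta=\psi_\theta^0+\chi_\theta$. In both cases $\psi$ is a tilt with
$$
|\varphi-g|\le b,\qquad\operatorname{sd}(\psi_\theta\mid x)\le4b\qquad\text{for all }\theta\text{ and a.e. }x .
$$

Since $-\log2\le g-[\log\pi]\le\log^+(\rho/\pi)$, (8) gives $\|\varphi-[\log\pi]\|_{L^2(\pi)}\le b+2\le2b$. Repeat the proof of Theorem 4.5 with $\sqrt{\mathcal I_\nu(\psi)}\le4b$ and with $2b$ in place of the right side of (10). This gives the bounds $8b\sqrt n+4b$ and $(S-2b)/(4b)\ge S/(4b)-1$.

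For the evidence, take $t_0=\log\|\pi_0\|_\infty$. By (8), $\|g-t_0\|_{L^2(\pi_0)}\le2/e$, so $\|\varphi-t_0\|_{L^2(\pi_0)}\le b+1$. For large $t_1$, we have $\pi(\varphi)\ge\pi(\log\pi)-1-b$. Thus
$$
\pi(\varphi)-\pi_0(\varphi)\ge D-2b-2\ge D-4b,\qquad A\le16b^2n .
$$
The two claims follow from (3) and (4), as in the proof of Theorem 4.6. ∎
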